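# A SHORT PROOF OF MEGIDDO'S THEOREM ON OPTIMAL FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite network with finite capacities and several sources and sinks, a flow is lexicographically optimal at both the sources and the sinks exactly when it maximizes a certain product. A direct proof of this fact yields Megiddo's existence theorem and his recursion for the optimal net flows. Neither submodularity nor the max-flow min-cut theorem is invoked.

## 1. Introduction

Megiddo [9] proved that in a network with several sources and sinks, a single flow can be fairest, in the lexicographic sense, both for the sources and for the sinks [9, Theorem 4.4]. He also gave a recursion for the amounts that the sinks receive [9, Theorem 4.6]. His proof uses the max-flow min-cut theorem to show that the characteristic function of the network is submodular and that it determines the attainable amounts. It then treats the sources and the sinks separately, and joins the two solutions along a minimum cut.

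The simplest later treatment known to us is Fujishige's [6], which identifies the lexicographically optimal base of a polymatroid with the base of least norm; see also [5, Theorems 2.4, 2.6 and 3.3]. To deduce Megiddo's theorems from it, one must still show that the attainable amounts form a polymatroid, and still join the two solutions. The closest argument stated in terms of flows is that of Devanur, Papadimitriou, Saberi and Vazirani [2]. In a bipartite market network they minimize a sum of squares on one side, over the maximum flows, and characterize the minimizers by the absence of certain augmenting paths. A similar criterion holds for graph orientations [1].

In this paper we maximize one function over *all* flows: the product, over *all* nodes, of one plus the absolute net flow. This function rewards both sending more and sharing more evenly, so the value of the flow need not be fixed beforehand. It is also unchanged when the arcs are reversed, so the same flow serves both sides and nothing has to be joined. One augmenting-path argument and two short comparisons then give both theorems, with no appeal to any earlier result on flows or polymatroids.

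The ingredients are classical. The reachability argument is Ford and Fulkerson's [4]. Proving fairness through a convex program and its tight level sets is Fujishige's idea [6], and augmenting paths are used to equalize shares in [1, 2]. Product objectives go back to Nash [10] and to Eisenberg and Gale [3], and were applied to single-source flows by Jain and Vazirani [8]. Our contribution is only the shorter proof that results from combining them in this way. For efficient computation, see [7].

## 2. Definitions

We follow the notation of [9]. A *network* has a finite set $N$ of nodes, a set $\mathcal A\subset N\times N$ of arcs, and a capacity function $c:\mathcal A\to[0,\infty)$. Two disjoint nonempty sets $S,T\subset N$ are given, the *sources* and the *sinks*. Connectedness is not required, and $\subset$ allows equality.

For a real function $f$ on $\mathcal A$, let $f(X,Y)$ be its sum over the arcs from $X$ to $Y$, and put

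$$\operatorname{net}(f,x)=f(N,\{x\})-f(\{x\},N). \tag{2.1}$$

We call $f$ a *flow* if $0\le f\le c$ and $\operatorname{net}(f,x)$ is nonpositive on $S$, nonnegative on $T$, and zero elsewhere. The flows form a compact set $\mathcal F$, which contains the zero flow.

The *sink vector* of $f$ is $(\operatorname{net}(f,t))_{t\in T}$. For $g\in\mathbb R^T$, write $g(A)=\sum_{t\in A}g_t$, and let $\theta(g)$ list the components of $g$ in nondecreasing order.

**Definition 2.1.** Let $T(f)$ list the net flows at the sinks in nondecreasing order, and let $S(f)$ list those at the sources in nonincreasing order. A flow is *sink-optimal* if it maximizes $T(f)$ lexicographically over $\mathcal F$, and *source-optimal* if it minimizes $S(f)$ lexicographically over $\mathcal F$. An *optimal* flow has both properties.

**Definition 2.2.** The *characteristic function* $v$ and the set $G$ are given by

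$$v(A)=\max_{f\in\mathcal F}\ \sum_{t\in A}\operatorname{net}(f,t)\qquad(A\subset T), \tag{2.2}$$

$$G=\{g\in\mathbb R^T:\ g\ge 0,\ \ g(A)\le v(A)\text{ for all }A\subset T\}. \tag{2.3}$$

By definition, the sink vector of every flow lies in $G$. We shall not need the converse.

**Definition 2.3.** The *product* of a flow $f$ is

$$P(f)=\prod_{x\in N}\bigl(1+|\operatorname{net}(f,x)|\bigr). \tag{2.4}$$

Being continuous, $P$ attains a maximum on $\mathcal F$.

## 3. On flows of maximum product

Throughout this section, $f$ is a flow that maximizes $P$, and $g$ is its sink vector. For real $\lambda$, put

$$L(\lambda)=\{t\in T:\ g_t\le\lambda\}. \tag{3.1}$$

**Lemma 3.1.** *For every $\lambda$, the set $L=L(\lambda)$ satisfies $g(L)=v(L)$.*

**Proof.** Call a pair of nodes $(x,y)$ a *step* if $(x,y)$ is an arc with $f(x,y)<c(x,y)$, or if $(y,x)$ is an arc with $f(y,x)>0$. Let $Y$ be the set of nodes from which $L$ can be reached in zero or more steps. We claim that $Y\setminus L$ contains no source and no sink.

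Suppose it contains such a node $x$, and take a simple path of steps from $x$ to some $t\in L$. Send a small amount $\varepsilon>0$ along the path: at each step, raise $f$ on the forward arc or lower it on the backward arc. This preserves $0\le f\le c$, lowers the net flow at $x$ by $\varepsilon$, raises that at $t$ by $\varepsilon$, and changes no other net flow.

(i) If $x$ is a source, the result is a flow, and the factors of $P$ at $x$ and at $t$ both increase.

(ii) If $x$ is a sink, then $g_x>\lambda\ge g_t\ge0$. For $\varepsilon<g_x-g_t$ the result is a flow, and the product of the factors at $x$ and $t$ increases by

$$(1+g_x-\varepsilon)(1+g_t+\varepsilon)-(1+g_x)(1+g_t)=\varepsilon(g_x-g_t-\varepsilon)>0. \tag{3.2}$$

In either case $P$ increases. This contradiction proves the claim.

By the claim, every flow $f'$ has zero net flow at each node of $Y\setminus L$. Hence

$$\sum_{t\in L}\operatorname{net}(f',t)=f'(N\setminus Y,Y)-f'(Y,N\setminus Y)\le c(N\setminus Y,Y). \tag{3.3}$$

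No step enters $Y$ from outside, so $f$ saturates the arcs entering $Y$ and vanishes on those leaving it. Thus $f$ attains the bound in (3.3), and $g(L)=v(L)$. ∎

**Lemma 3.2.** *If $h\in G$ and $h\ne g$, then $\theta(h)$ is lexicographically smaller than $\theta(g)$.*

**Proof.** Let $\lambda=\min\{g_t: h_t\ne g_t\}$ and $L=L(\lambda)$. The two vectors differ somewhere on $L$, while $h(L)\le v(L)=g(L)$ by Lemma 3.1. So $h_u<g_u$ for some $u\in L$, and $g_u=\lambda$ by the choice of $\lambda$.

Let $m$ be the number of components of $g$ that are smaller than $\lambda$. These are also components of $h$, so $\theta(h)_i\le\theta(g)_i$ for $i\le m$. Together with $h_u$, they give $m+1$ components of $h$ smaller than $\lambda$. Therefore $\theta(h)_{m+1}<\lambda=\theta(g)_{m+1}$. ∎

## 4. Optimal flows

The first theorem contains [9, Theorem 4.4].

**Theorem 4.1.** *A flow is optimal if and only if it maximizes $P$. In particular, an optimal flow $f^*$ exists. Moreover, for every sink-optimal flow $f^{(T)}$ and every source-optimal flow $f^{(S)}$,*

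$$\operatorname{net}(f^*,t)=\operatorname{net}(f^{(T)},t)\qquad(t\in T), \tag{4.1}$$

$$\operatorname{net}(f^*,s)=\operatorname{net}(f^{(S)},s)\qquad(s\in S). \tag{4.2}$$

**Proof.** Let $f^*$ maximize $P$. All sink vectors lie in $G$, so Lemma 3.2 shows that $f^*$ is sink-optimal and that every sink-optimal flow has the same sink vector. This is (4.1).

Now reverse every arc, keeping its capacity and its flow, and interchange $S$ and $T$. This is a bijection between the flows of the two networks that negates every net flow. It therefore preserves $P$, and a flow is source-optimal exactly when its reversal is sink-optimal. The previous paragraph, applied to the reversed network, shows that $f^*$ is source-optimal and satisfies (4.2).

Conversely, by (4.1) and (4.2), any optimal flow has the same net flows as $f^*$, and hence the same product. ∎

The second theorem is [9, Theorem 4.6], stated directly for any number of sources.

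**Theorem 4.2.** *Put $T_0=\emptyset$. For $k=0,1,\dots$, as long as $T_k\ne T$, define*

$$w_k(A)=\min\{v(A\cup B)-g^*(B):\ B\subset T_k\}\qquad(A\subset T\setminus T_k), \tag{4.3}$$

$$\alpha_k=\min\{w_k(A)/|A|:\ \emptyset\ne A\subset T\setminus T_k\}, \tag{4.4}$$

$$T_{k+1}=T_k\cup\bigcup\{A\subset T\setminus T_k:\ w_k(A)=\alpha_k|A|\}, \tag{4.5}$$

$$g^*_t=\alpha_k\qquad(t\in T_{k+1}\setminus T_k). \tag{4.6}$$

*(In particular, $w_0=v$.) Then $T_r=T$ for some $r$ with $1\le r\le|T|$. The vector $g^*$ is the sink vector of every sink-optimal flow, and it is the unique element of $G$ at which $\theta$ is lexicographically greatest.*

**Proof.** Let $g$ be as in Section 3. By Lemma 3.2 and Theorem 4.1, $g$ has the properties asserted for $g^*$, so it suffices to show that the recursion produces $g$.

Let $\lambda_0<\dots<\lambda_{r-1}$ be the distinct components of $g$, and put $D_k=\{t\in T:g_t=\lambda_k\}$. Assume that $k<r$, that $T_k=\bigcup_{j<k}D_j$, and that $g^*=g$ on $T_k$. This holds for $k=0$. Since $g\in G$, for every nonempty $A\subset T\setminus T_k$ and every $B\subset T_k$ we have

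$$v(A\cup B)-g^*(B)\ \ge\ g(A)\ \ge\ \lambda_k|A|. \tag{4.7}$$

The second inequality is strict unless $A\subset D_k$. For $A=D_k$ and $B=T_k$ both are equalities, by Lemma 3.1 applied to $A\cup B=L(\lambda_k)$.

Hence $\alpha_k=\lambda_k$ and $T_{k+1}=T_k\cup D_k$, and so $g^*=g$ on $T_{k+1}$. By induction, $T_r=T$ and $g^*=g$. ∎

**Remark 4.3.** Applied to the reversed network, Theorem 4.2 gives the amounts sent by the sources. Also, Lemma 3.1 with $L=T$ gives $g^*(T)=v(T)$. Thus every sink-optimal flow is a maximum flow. This fact, a preliminary step in [9] (Lemma 4.3 there), is here a by-product.
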